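# A Short Proof of Convergence for Full-Participation FedSSA

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedSSA compresses model updates in Federated Learning (FL) with a quantized Hadamard sketch. Its main theorem bounds the expected squared gradient norm under full participation, for smooth losses with bounded gradient noise and bounded client heterogeneity. In this paper, we give a short, self-contained proof of that theorem based on two techniques: (i) treating the aggregated sketch as a single sample mean, and (ii) controlling all local training with one scalar, which is bounded by one triangle inequality. The proof keeps the original learning-rate range and error terms, and it gives the value $c=1/3$ to the constant that the theorem leaves unspecified. It also accounts for a correlation term that the original proof omits.**

## I. Introduction

Federated Learning (FL) trains a shared model by alternating local stochastic gradient steps with aggregation at a server. Encrypting the updates is expensive, so it pays to compress them first. FedSSA [1] does this with *QSRHT Sketch*, which rotates an update, rounds it to integers, and samples some of its coordinates.

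The main guarantee for FedSSA is a nonconvex convergence bound under full participation [1, Theorem 4]. Its proof adapts the analysis of federated averaging by Yang et al. [2] and has three drawbacks. First, it reaches the moments of the sketch through five lemmas and two theorems. Second, it imports a bound on client drift, which has its own recursive proof [3]. Third, it treats gradient noise as uncorrelated with later local gradients, which is false in general.

In this paper, we prove the theorem directly, with the same assumptions and learning rates. The proof consists of one variance computation, one triangle inequality, and one completed square, followed by a sum over rounds. It uses no lemma from [1]–[3]. We state the results in Section IV and give the complete proof in Appendices A and B.

## II. Background and Motivation

### A. Federated Learning with QSRHT Sketch

There are $K$ clients with losses $F_i:\mathbb R^d\to\mathbb R$. The objective is $F=\frac1K\sum_iF_i$, with $F_*=\inf F>-\infty$. We consider the algorithm analyzed in [1, Appendices B and C], which omits encryption. Starting from a fixed $w_0$, each round $t=0,\dots,T-1$ has three steps.

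- **Local training.** Every client $i$ sets $w^i_{t,0}=w_t$ and takes $E$ steps $w^i_{t,k+1}=w^i_{t,k}-\eta g^i_{t,k}$. Its update is $\Delta^i=-\sum_{k<E}g^i_{t,k}$.
- **Compression.** The client sends $\mathbf R\,\mathcal Q(\alpha\mathbf U\Delta^i)$, where $\alpha\ne0$ is the quantization scaling factor.
- **Aggregation.** The server averages the messages, decompresses, and sets $w_{t+1}=w_t+\eta z$, where

$$
z=\frac dm\,\mathbf U^{\top}\mathbf R^{\top}\mathbf R\,y,\qquad y=\frac1{K\alpha}\sum_{i=1}^K\mathcal Q(\alpha\mathbf U\Delta^i).\tag{1}
$$

Here $\mathbf U=\mathbf{HD}$ is a normalized Hadamard matrix times a random diagonal sign matrix. We use only its orthogonality. The map $\mathcal Q$ rounds each coordinate without bias to one of its two neighboring integers, independently across coordinates and clients. The matrix $\mathbf R\in\mathbb R^{m\times d}$ selects $m$ independent uniform coordinates. All clients share $\mathbf D$ and $\mathbf R$. Both are redrawn in each round, independently of each other, the past, the data samples, and the rounding coins.

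### B. Motivation

**Length of the existing proof.** The proof in [1] analyzes the sketch of one client and then expands the aggregate over all pairs of clients. It estimates the linear and quadratic terms of the descent inequality in two separate chains. At step (a4), it invokes the drift bound of [2], [3].

**An omitted correlation.** Step (a5) writes the second moment of the summed stochastic gradients as that of the summed noise plus that of the summed true gradients. To see that this can fail, take $K=d=1$, $E=2$, $F(w)=L\cos w$, $w_t=0$, and independent noises $\xi_0,\xi_1$ uniform on $\{\pm\sigma_L\}$. The two true gradients are $0$ and $L\sin(\eta\xi_0)$. The omitted term is

$$
2\,\mathbb E\big[(\xi_0+\xi_1)L\sin(\eta\xi_0)\big]=2L\sigma_L\sin(\eta\sigma_L),
$$

which is positive when $0<\eta\sigma_L<\pi$.

## III. Overview

### A. Goals and Challenges

Our goal is a proof that is short, self-contained, and valid for every learning rate allowed in [1]. There are two challenges.

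**Challenge 1 (C1): Shared sampling.** All clients sample the same coordinates, so their compression errors are dependent.

**Challenge 2 (C2): Dependent local steps.** Early noise changes later gradients. The usual remedy separates noise from gradients by $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. This doubles the quadratic term, and the usual descent argument then requires half the compression-dependent learning-rate threshold.

### B. Our Solution

**Aggregating first.** For C1, we condition on the averaged vector $y$ in (1). The server's output is then a mean of $m$ independent vectors, so no pairs of clients appear.

**One scalar for local training.** For C2, we split each stochastic gradient into the client's gradient at the start of the round, a noise term, and a remainder. Let $\beta$ be the largest root-mean-square remainder over the local steps. The triangle inequality bounds $\beta$ by a known quantity plus $\beta/8$, so there is no recursion to unroll. Only the remainder can correlate with the noise. Hence $\beta$ also controls the omitted term, and the leading quadratic term is never doubled.

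## IV. Analysis

We first state the moments of the aggregated sketch (Section IV-A) and then the convergence bound (Section IV-B). Throughout, let

$$
r=\frac dm,\qquad \omega=1+\frac{d-1}{m},\qquad c_2=\frac{d(1+r)}{4K\alpha^2}.
$$

### A. Analysis of the Aggregated Sketch

Theorem 1 is the only property of the sketch that we need. Its proof is in Appendix A.

**Theorem 1.** *Fix an orthogonal matrix $\mathbf U$ and vectors $\Delta^1,\dots,\Delta^K\in\mathbb R^d$ with mean $\Delta$. Over the rounding and sampling, the vector $z$ in (1) satisfies*

$$
\mathbb Ez=\Delta,\qquad \mathbb E\|z\|^2\le\omega\|\Delta\|^2+c_2 .
$$

### B. Convergence Analysis of FedSSA

**Assumptions.** We state the assumptions of [1] in the form used in its Appendix C. That is, rounds are numbered from $0$, stochastic gradients are taken at the local iterates, and clients sample independently given the past.

**Assumption 1** (Smoothness)**.** *Each $\nabla F_i$ is $L$-Lipschitz, where $L>0$.*

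**Assumption 2** (Unbiasedness)**.** *Given the history before local step $k$ of round $t$, the noises $\xi^i_{t,k}=g^i_{t,k}-\nabla F_i(w^i_{t,k})$ have mean zero and are independent across clients.*

**Assumption 3** (Bounded variance)**.** *Given the same history, $\mathbb E\|\xi^i_{t,k}\|^2\le\sigma_L^2$. Also, $\|\nabla F_i(w_t)-\nabla F(w_t)\|^2\le\sigma_G^2$ for every client and round.*

**Convergence bound.** Theorem 2 contains [1, Theorem 4]. Its proof is in Appendix B.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, all clients participate, and $0<\eta\le\min\left(\frac1{8EL},\frac1{EL\omega}\right)$. Define*

$$
B=\frac{L\eta}{E}c_2+\frac{L\eta}{2K}\,\omega\,\sigma_L^2+\frac{5E\eta^2L^2}{2}\left(\sigma_L^2+6E\sigma_G^2\right).
$$

*Then, with $c=1/3$, for every $T\ge1$,*

$$
\min_{1\le t\le T}\mathbb E\|\nabla F(w_t)\|^2\;\le\;\frac1T\sum_{t=0}^{T}\mathbb E\|\nabla F(w_t)\|^2\;\le\;\frac{F(w_0)-F_*}{c\,\eta ET}+\frac Bc.\tag{2}
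$$

The quantity $B/c$ is exactly the term $M$ of [1]. The sum in (2) covers both the range $1\le t\le T$ in the original statement and the range $0\le t<T$ in the original proof.

**The constant $c$.** The statement in [1] does not specify $c$. Its proof selects any positive $c<\frac12-15E^2\eta^2L^2$, and a single constant meets this condition up to $\eta=1/(8EL)$ only if $c<17/64$. Our value $1/3$ is larger and so gives a stronger bound. Remark 1 improves it to $1/2$ if, in addition, $\eta\le1/(2EL\omega)$. For larger $\eta$, we do not claim the $\eta$-dependent values above $1/3$ that this selection rule would permit. They are not part of the original statement, and their derivation relies on step (a5).

## V. Related Work

**Analyses of federated averaging.** The form of (2) comes from Yang et al. [2], and the plan of descending and summing over rounds is standard. Reddi et al. [3] and Karimireddy et al. [4] bound drift by unrolling a recursion. The closest argument to ours is that of Wang et al. [5], who bound the summed squared drift in terms of itself and rearrange. We owe this absorption idea to them. Taking a supremum before absorbing is the familiar short-time estimate for differential equations.

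Our argument differs from [5] in two ways. (i) It works with unsquared norms and keeps the starting gradient together with the noise, to which it is orthogonal. One triangle inequality then replaces the successive splittings of squares and the double sum over local steps. (ii) It applies Young's inequality only between the noise and the remainder, which avoids the factor-two separation used in [4], [5]. Recent analyses in other settings also use squared drift inequalities [6, Lemma D.10] or the halved threshold [7, Lemma 4]. None of these results covers QSRHT Sketch.

**Sketching and quantization.** Haddadpour et al. [8] and Song et al. [9] analyze sketched local methods through unbiasedness and a second-moment bound, as we do. Random rotation followed by stochastic quantization appears in [10], and scaled integer rounding in [11]. The moments in Theorem 1 are already implicit in [1]. We only shorten their derivation, using the classical variance formula for a sample mean.

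## VI. Conclusion

We gave a direct proof of the full-participation convergence theorem of FedSSA under its original assumptions and learning rates, with $c=1/3$. The proof needs no matrix-moment lemmas, no expansion over pairs of clients, and no drift recursion. It also handles the correlation between noise and local gradients.

## Appendix A: Proof of Theorem 1

*Proof.* The $Kd$ rounding errors are independent and centered, and each has variance at most $1/4$. Hence

$$
\mathbb Ey=\mathbf U\Delta,\qquad \mathbb E\|y\|^2\le\|\Delta\|^2+\frac{d}{4K\alpha^2}.
$$

Given $y$, the vector $\mathbf Uz$ is the mean of $m$ independent copies of $d\,y_Je_J$, where $J$ is a uniform index and $e_J$ is the corresponding standard basis vector. Each copy has mean $y$ and second moment $d\|y\|^2$. Therefore

$$
\mathbb E[z\mid y]=\mathbf U^\top y,\qquad \mathbb E\big[\|z\|^2\mid y\big]=\|y\|^2+\frac{d-1}{m}\|y\|^2=\omega\|y\|^2 .
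$$

Take expectations and use $\omega\le1+r$. □

## Appendix B: Proof of Theorem 2

*Proof.* Put

$$
\lambda=\eta EL\le\tfrac18,\qquad \theta=\lambda\omega\le1,\qquad s^2=\frac{\sigma_L^2}{KE},\qquad V=\sigma_G^2+\frac{\sigma_L^2}{E},\qquad q=\frac{L\eta c_2}{E}.
$$

The definition of $B$ gives $q+\theta s^2+5\lambda^2V\le2B$.

Condition on the history before round $t$ and drop the index $t$. Write $w=w_t$ and $g=\nabla F(w)$, and decompose

$$
g^i_k=\nabla F_i(w)+\xi^i_k+b^i_k,\qquad b^i_k=\nabla F_i(w^i_k)-\nabla F_i(w).
$$

By Assumption 2, the noises $\xi^i_k$ are centered and pairwise orthogonal in mean square.

**Step (1): The remainder.** For a family $X=(X^i)$ of random vectors indexed by clients, use the norm $|X|=\big(\frac1K\sum_i\mathbb E\|X^i\|^2\big)^{1/2}$. Let $\beta=\max_{k<E}|b_k|$. It is finite, since each local step applies a Lipschitz map and adds square-integrable noise. We have

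$$
w-w^i_k=\eta\Big(k\nabla F_i(w)+\sum_{j<k}\xi^i_j\Big)+\eta\sum_{j<k}b^i_j .
$$

Assumption 3 gives $\frac1K\sum_i\|\nabla F_i(w)\|^2\le\|g\|^2+\sigma_G^2$. By orthogonality, the family in parentheses therefore has squared norm at most $k^2(\|g\|^2+\sigma_G^2)+k\sigma_L^2\le E^2(\|g\|^2+V)$. Since $\|b^i_k\|\le L\|w-w^i_k\|$, the triangle inequality gives

$$
\beta\le\lambda\sqrt{\|g\|^2+V}+\lambda\beta,\qquad\text{so}\qquad \beta^2\le\tfrac43\lambda^2\big(\|g\|^2+V\big),\tag{3}
$$

because $(1-\lambda)^{-2}\le\frac{64}{49}\le\frac43$.

**Step (2): One round.** Let $b$ and $\xi$ be the averages of $b^i_k$ and $\xi^i_k$ over all $KE$ pairs $(i,k)$. Then $\Delta=-E(g+b+\xi)$. Convexity gives $\mathbb E\|b\|^2\le\beta^2$, and orthogonality gives $\mathbb E\|\xi\|^2\le s^2$. Smoothness gives

$$
F(w+v)\le F(w)+\langle\nabla F(w),v\rangle+\tfrac L2\|v\|^2.\tag{4}
$$

Take $v=\eta z$ and apply Theorem 1 conditionally on $\mathbf U$ and the local updates. Using $\mathbb E\xi=0$, we obtain

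$$
\begin{aligned}
\frac{2}{\eta E}\big(\mathbb EF(w_{t+1})-F(w)\big)
&\le q+\mathbb E\Big[\theta\|g+b\|^2-2\langle g,g+b\rangle+2\theta\langle b,\xi\rangle+\theta\|\xi\|^2\Big]\\
&\overset{(a)}{\le} q-\|g\|^2+4\beta^2+\tfrac43\theta s^2\\
&\overset{(b)}{\le} -\tfrac{11}{12}\|g\|^2+\tfrac43\big(q+\theta s^2+4\lambda^2V\big)\\
&\le\tfrac89\big(3B-\|g\|^2\big).
\end{aligned}\tag{5}
$$

Here (a) uses $\theta\le1$, the identity $\|g+b\|^2-2\langle g,g+b\rangle=\|b\|^2-\|g\|^2$, and $2\langle b,\xi\rangle\le3\|b\|^2+\frac13\|\xi\|^2$. Step (b) uses (3) and $\frac{16}3\lambda^2\le\frac1{12}$.

**Step (3): Summation.** Take full expectations in (5). They are finite by induction on $t$, since $F\ge F_*$. Summing over rounds gives

$$
\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2\le\frac{9}{4\eta E}\big(F(w_0)-\mathbb EF(w_T)\big)+3BT .
$$

Applying (4) at $w_T$ with $v=-\nabla F(w_T)/L$ gives $\|\nabla F(w_T)\|^2\le2L\big(F(w_T)-F_*\big)$, and $2L\le\frac9{4\eta E}$. Adding this last term yields

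$$
\sum_{t=0}^{T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{9\big(F(w_0)-F_*\big)}{4\eta E}+3BT .
$$

Dividing by $T$ proves (2) with $c=1/3$. □

**Remark 1** (not needed for Theorem 2)**.** Suppose also that $\theta\le\frac12$. In the first line of (5), bound $\theta\|g+b\|^2$ by $\frac12\|g+b\|^2$ and expand. Then use $-\langle g,b\rangle\le\frac18\|g\|^2+2\|b\|^2$ and $2\langle b,\xi\rangle\le4\|b\|^2+\frac14\|\xi\|^2$. The right side is at most

$$
q-\tfrac{11}8\|g\|^2+\tfrac92\beta^2+\tfrac54\theta s^2\le\tfrac54\big(2B-\|g\|^2\big),
$$

since (3) gives $\frac92\beta^2\le\frac3{32}\|g\|^2+6\lambda^2V$. Step (3), with $\frac85$ in place of $\frac94$ and $2B$ in place of $3B$, then proves (2) with $c=1/2$.
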